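\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\pv}{\mathrm{p.v.}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Approximation of Zero-Sum Games by Differences of Stochastic Teams and Sharp Continuity Bounds in Information Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the dependence of a zero-sum game on its information structure is governed by team problems. Consider a two-player single-stage zero-sum game with cost in $[0,1]$ in which one player has at most $k$ actions. For each $N$ we construct two team problems, with costs bounded by $N$, whose optimal values differ by the value of the game up to an error $(\beta_k+o(1))/(2\log N)$. Here $\beta_k=\int_0^1\log\cot(\pi v/2k)\,dv$, and the estimate is uniform over all standard Borel information structures. It follows that two information structures at team distance at most $\delta$ have zero-sum values within $(\beta_k+o(1))/\log(1/\delta)$. It also follows that, as both players acquire information, the value has at most $\exp((\beta_k+o(1))/\epsilon)$ fluctuations of size $\epsilon$. For every $k\ge2$, the constant $\beta_k$ is optimal over this class of games in all three statements. The logarithmic and exponential orders already occur with two states and two actions per player. For compact action spaces and bounded continuous costs, convergence of all team values implies convergence of all zero-sum values, with no absolute continuity assumption. Examples show that the converse fails and that the bounds do not extend to non-zero-sum games.
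\end{abstract}

\section{Introduction}

An information structure is the joint law of a hidden state and of the measurements available to the players. For a single decision maker, its effect on performance is well understood. More information lowers the optimal cost \cite{Blackwell}. Structures that approximately simulate each other have nearly equal optimal costs \cite{LeCam}. For bounded continuous costs, the optimal cost is upper semicontinuous under weak convergence \cite{YL}. These properties carry over to teams, whose value is again an infimum.

The value of a zero-sum game is an infimum of suprema, and the usual arguments apply only when the information of the two players moves in opposite directions. Yet quantization, added noise and the arrival of data typically move it in the same direction. Hogeboom-Burr and Y\"uksel \cite{HBY} studied continuity in information structures for teams, zero-sum games and general games. They treated the three classes separately and suggested that zero-sum games lie between the other two in their informational regularity.

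This paper gives a quantitative form to that suggestion. When one player has finitely many actions, we show that the zero-sum value is a uniform limit of \emph{differences of two team values}. The team problems are explicit and do not depend on the information structure. Monotonicity and continuity properties of teams therefore yield theorems about zero-sum games. In particular, we obtain zero-sum versions of Le Cam's inequality and of the martingale upcrossing inequality, each with its optimal asymptotic constant.

\section{Preliminaries, Literature Review and Statement of Main Results}

\subsection{Models and assumptions}

All spaces are standard Borel, that is, Borel subsets of Polish spaces. Fix a state space $\X$. An \emph{information structure} is a probability measure $\mu$ on $\X\times\Y^1\times\Y^2$, and Player $i$ observes the coordinate $y^i$. The marginal $\zeta_\mu$ on $\X$ is the prior. Different structures may have different priors and different measurement spaces.

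A \emph{cost} is a bounded measurable function $c:\X\times\U^1\times\U^2\to\R$, where the action spaces $\U^i$ are regarded as part of $c$. A policy is a measurable map $\gamma^i:\Y^i\to\U^i$, and
\[
J(c,\mu,\gamma^1,\gamma^2)=\int c(x,\gamma^1(y^1),\gamma^2(y^2))\,d\mu .
\]
The \emph{team value} is $T(c,\mu)=\inf_{\gamma^1,\gamma^2}J(c,\mu,\gamma^1,\gamma^2)$. In the zero-sum game, Player 1 minimizes and Player 2 maximizes. Put
\[
\overline V(c,\mu)=\inf_{\sigma^1}\sup_{\gamma^2}J(c,\mu,\sigma^1,\gamma^2),\qquad
\underline V(c,\mu)=\sup_{\sigma^2}\inf_{\gamma^1}J(c,\mu,\gamma^1,\sigma^2),
\]
where $\sigma^i$ ranges over finite mixtures of policies. A randomized policy can be realized as a function of the measurement and an independent uniform variable. Hence randomization does not change $T$, and the lower and upper values in randomized policies lie in $[\underline V,\overline V]$. When $\underline V=\overline V$, we say that the value exists and denote it by $V(c,\mu)$.

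We use the following assumptions on the cost.

\smallskip
\textit{B1}: $0\le c\le1$, and one of the players has at most $k$ actions, where $k\ge2$.

\textit{B2}: $0\le c\le 1$, the action spaces are compact, and $c(x,\cdot,\cdot)$ is continuous for every $x$.

\textit{B3}: B2 holds and $c$ is jointly continuous in the state and the actions.
\smallskip

No assumption is made on the information structures. Logarithms are natural. The constant in our results is
\begin{equation}\label{beta}
\beta_k=k\,\psi(1/k)=\int_0^1\log\cot\frac{\pi v}{2k}\,dv,\qquad\text{where}\quad \psi(p)=\int_0^p\log\cot\frac{\pi v}{2}\,dv .
\end{equation}
The function $\psi$ is concave on $[0,1]$, with $\psi(0)=\psi(1)=0$ and $\psi''(p)=-\pi/\sin(\pi p)$. Since $\pi/4\le t\cot t\le1$ on $(0,\pi/4]$, we have $\log k<\beta_k<1+\log k$. The number $\beta_2\approx1.166$ is $4/\pi$ times Catalan's constant.

\subsection{Comparison and convergence of information structures}

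Write $\kappa^1\mu\kappa^2$ for the structure obtained from $\mu$ by passing $y^1$ and $y^2$ independently through stochastic kernels $\kappa^1$ and $\kappa^2$. If $\nu$ has this form, we call it a \emph{garbling} of $\mu$ and write $\nu\preceq\mu$. Thus \emph{both} players know less under $\nu$. A team can carry out the garbling itself, so
\begin{equation}\label{mono}
\nu\preceq\mu\quad\Longrightarrow\quad T(c,\mu)\le T(c,\nu).
\end{equation}
A \emph{refining sequence} is a finite or infinite sequence $\mu_1\preceq\mu_2\preceq\cdots$.

The \emph{team deficiency} and the \emph{team distance} are
\[
\delta_T(\mu,\nu)=\sup_{0\le c\le1}\big(T(c,\mu)-T(c,\nu)\big),\qquad
d_T(\mu,\nu)=\max\{\delta_T(\mu,\nu),\delta_T(\nu,\mu)\}.
\]
With $\|\mu-\nu\|_{TV}=2\sup_A|\mu(A)-\nu(A)|$, the two-player Le Cam distance is
\[
d_L(\mu,\nu)=\tfrac12\max\Big\{\inf_{\kappa^1,\kappa^2}\|\kappa^1\mu\kappa^2-\nu\|_{TV},\ \inf_{\kappa^1,\kappa^2}\|\mu-\kappa^1\nu\kappa^2\|_{TV}\Big\}.
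\]
It follows from \eqref{mono} that $d_T\le d_L$.

For structures on a common product space, weak convergence means convergence of the integrals of all bounded continuous functions. Setwise convergence means the same for all bounded measurable functions.

\subsection{Literature review}

\subsubsection{Zero-Sum Games}

P\k{e}ski \cite{Peski} characterized when one finite structure is better than another for a given player in every zero-sum game; see \cite{HBYcomp} for standard Borel spaces. Gensbittel, P\k{e}ski and Renault \cite{GPR} computed the largest possible difference of values over all games. Their formula compares $\kappa^1\mu$ with $\nu\kappa^2$, so one player is garbled in one structure and the opponent in the other. This is a different comparison from $d_L$. Continuity in total variation is proved in \cite{HBY}. Existence of the value without absolute continuity is classical \cite{MS,MSZ}, although our argument reproves it under B1 or B2.

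For finite state and action spaces, the value is continuous in the law of the belief hierarchies \cite[Chapter III]{MSZ}. Together with martingale convergence, this gives convergence of the value of a fixed finite game as the players' $\sigma$-fields increase. It is shown in \cite{GPR} that this convergence is not uniform over games with arbitrarily many actions. These are the closest earlier results to ours. They do not determine how many fluctuations are possible, or a modulus of continuity in $d_T$ or $d_L$.

\subsubsection{Stochastic Teams and General Games}

Lehrer, Rosenberg and Shmaya \cite{LRS10} characterized the ordering of finite structures by team values in terms of garblings with common randomness. An extension to standard Borel spaces, under absolute continuity, is in \cite{HBYteams}. In \cite{LRS13}, exact mutual garbling of finite structures is related to equality of their sets of equilibrium outcomes. Our modulus of continuity addresses approximate mutual garbling, for zero-sum games, uniformly in the measurement spaces.

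Upper semicontinuity of team values under weak and setwise convergence is proved in \cite{HBY}, which also shows that equilibrium costs in general games may be discontinuous in total variation. A topology for equilibrium outcomes of general games is studied in \cite{BMV}.

\subsubsection{Methods}

Our team problems resemble a weighted form of fictitious play \cite{Brown}, with all rounds optimized jointly. The role of triangular payoff patterns goes back to Grothendieck's double limit criterion \cite{Gro}. Assos et al.\ \cite{Assos} use such patterns to bound the running time of best-response algorithms.

Testing a triangular pattern against the Hilbert kernel is an idea of Kwapie\'n and Pe\l czy\'nski \cite{KP}. Srinivasan and Yehudayoff \cite{SY}, using also work of Bennett \cite{Bennett}, obtained in this way the sharp discrepancy of the greater-than matrix for complex rank-one tests. We need a corresponding result for partitions into $k$ sets. For the upper bound we use the theorem of Stein and Weiss \cite{SW} on conjugate functions of indicators, through the Brownian argument of Davis \cite{Davis}. The lower bound starts from the classical square-root factorization of the triangular matrix; see, for example, \cite{FHU}.

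\subsection{Contributions of the paper}

\begin{itemize}
\item[(i)] Under B1, the zero-sum value is within $(\beta_k+o(1))/(2\log N)$ of the difference of two explicit team values with costs bounded by $N$, for all information structures at once. Under B2 the same formula converges, with an error bound that depends on the structure only through its prior (Theorem \ref{main}).
\item[(ii)] Under B1, the value has modulus of continuity $(\beta_k+o(1))/\log(1/\delta)$ in the team distance and in the Le Cam distance. Along any refining sequence it has at most $\exp((\beta_k+o(1))/\epsilon)$ fluctuations of size $\epsilon$ (Theorem \ref{quant}).
\item[(iii)] Within each of the classes B2 and B3, convergence of all team values implies convergence of all zero-sum values. In particular, under B3 the value converges whenever garblings of $\mu$ converge weakly to $\mu$ (Theorem \ref{qual}).
\item[(iv)] For each $k\ge2$, a single game satisfying B1 attains the constant $\beta_k$ in all three bounds of (i) and (ii). In this game the opponent has countably many actions. A game with two states and two actions per player attains the same orders with the constant $1/2$ (Theorem \ref{sharp}).
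\end{itemize}

\section{Zero-Sum Games and Differences of Teams}

\begin{theorem}\label{main}
Let $c$ satisfy B1 or B2. Then $V(c,\mu)$ exists for every $\mu$. For each $N\ge2$ there are costs $c_N^+,c_N^-$ with $|c_N^\pm|\le N$, and a measurable function $e_N:\X\to[0,1]$, such that every information structure $\mu$ satisfies
\begin{equation}\label{rep}
\Big|V(c,\mu)-\big(T(c_N^+,\mu)-T(c_N^-,\mu)\big)\Big|\le\frac12\int e_N\,d\zeta_\mu .
\end{equation}
These can be chosen with the following properties.
\begin{itemize}
\item[(i)] Under B1, $e_N$ is a constant depending only on $k$ and $N$, and $e_N\le(\beta_k+o(1))/\log N$ as $N\to\infty$.
\item[(ii)] Under B2, $e_N\to0$ pointwise, and the costs $c_N^\pm$ have compact action spaces and are continuous in the actions. Under B3, $e_N$ and $c_N^\pm$ are also continuous in all their arguments.
\end{itemize}
\end{theorem}

Before the proof, we define the team problems and establish two lemmas. Fix $N\ge2$, and put
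\[
R=\frac N{\log N},\qquad K(r)=\frac1r-\frac r{r^2+R^2}=\frac{R^2}{r(r^2+R^2)},\qquad I_s=[s-1,s).
\]
The kernel $K$ is odd and is positive on $(0,\infty)$. It satisfies
\begin{equation}\label{Kint}
\int_0^\infty rK(r)\,dr=\frac{\pi R}2,\qquad \int_1^\infty K(r)\,dr=\frac12\log(1+R^2)\ge\log R .
\end{equation}
Define weights by $w_0=0$ and
\[
w_{t-s}=\int_{I_s}\int_{I_t}K(v-u)\,dv\,du\qquad(s\ne t).
\]
By symmetry, this formula also holds for $s=t$ if the inner integral is a principal value. We have $w_{-j}=-w_j$, and $0<w_j<\infty$ for $j\ge1$. Set
\[
Z_n=\sum_{j=1}^{n-1}w_j,\qquad Z=\sum_{n=2}^NZ_n=\sum_{1\le s<t\le N}w_{t-s}.
\]
Points at distance at least one lie in different intervals $I_s$. Hence \eqref{Kint} gives
\begin{equation}\label{Z}
Z\ge\int_1^N(N-r)K(r)\,dr\ge\int_1^\infty(N-r)K(r)\,dr\ge N\log R-\frac{\pi R}2=(1-o(1))N\log N .
\end{equation}

Let $\tilde c=c-\frac12$. For $m,n\le N$, $a\in(\U^1)^m$ and $b\in(\U^2)^n$, define
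\[
W_{m,n}(x,a,b)=\sum_{s=1}^m\sum_{t=1}^nw_{t-s}\,\tilde c(x,a_s,b_t).
\]
Viewed as a common reward, $W_{m,n}$ asks each player to submit a list of actions. The team is rewarded when a later entry of either list does well against the earlier entries of the other list. The two team costs are
\begin{equation}\label{teams}
c_N^+=\frac12-\frac1Z\Big(\sum_{n=2}^{N-1}W_{n,n}+\frac12W_{N,N}\Big),\qquad
c_N^-=-\frac1Z\sum_{n=2}^NW_{n-1,n},
\end{equation}
where \emph{each summand has its own action variables}. Their action spaces are finite powers of $\U^1$ and $\U^2$. Since $|W_{m,n}|\le Z$, we have $|c_N^\pm|\le N$.

\begin{lemma}\label{exit}
Let $\tau_p$ be the exit time from $(0,1)$ of a standard Brownian motion started at $p\in[0,1]$, and let $G$ be an independent standard normal variable. Then
\[
E|\sqrt{\tau_p}\,G|=\frac2\pi\psi(p),\qquad\text{equivalently}\qquad E\sqrt{\tau_p}=\sqrt{2/\pi}\;\psi(p).
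\]
\end{lemma}

\begin{proof}
We have $E\cos(t\sqrt{\tau_p}G)=Ee^{-t^2\tau_p/2}=\cosh(t(p-\frac12))/\cosh(t/2)$. The identity $|y|=\frac2\pi\int_0^\infty(1-\cos ty)t^{-2}dt$ therefore gives
\[
E|\sqrt{\tau_p}\,G|=\frac2\pi\int_0^\infty\Big(1-\frac{\cosh(t(p-\frac12))}{\cosh(t/2)}\Big)\frac{dt}{t^2}.
\]
This function of $p$ is continuous on $[0,1]$ and vanishes at both endpoints. Its second derivative on $(0,1)$ is
\[
-\frac2\pi\int_0^\infty\frac{\cosh(t(p-\frac12))}{\cosh(t/2)}\,dt=-\frac2{\sin\pi p}=\frac2\pi\psi''(p).
\]
So it equals $\frac2\pi\psi$. The second formula follows from $E|G|=\sqrt{2/\pi}$.
\end{proof}

The next lemma shows that $W_{N,N}$ is much smaller than its trivial bound $Z$.

\begin{lemma}\label{hilbert}
Fix $x$, $a\in(\U^1)^N$ and $b\in(\U^2)^N$, and suppose $0\le c\le 1$. If one of the lists $a,b$ has at most $k$ distinct entries, then
\[
|W_{N,N}(x,a,b)|\le\beta_kN+\pi R/2 .
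\]
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $A\subset\R$ be an $N$-periodic union of intervals $I_s$, with density $p$. Put $H_A(u)=\pv\int_AK(v-u)\,dv$ for $u\notin\mathbb Z$. We claim that
\begin{equation}\label{SW}
\int_0^N|H_A(u)|\,du\le2N\psi(p).
\end{equation}
If $p\in\{0,1\}$, then $H_A=0$. Otherwise, let $\Phi$ be an $N$-periodic analytic function on the upper half-plane whose real part is the Poisson integral of $1_A$. It maps into the strip $0<\Re z<1$. It extends continuously to $\R\setminus\mathbb Z$, where its real part is $0$ or $1$. The kernel $K/\pi$ is the Hilbert kernel minus the conjugate Poisson kernel at height $R$, so
\[
|H_A(u)|=\pi\,|\Im\Phi(u)-\Im\Phi(u+iR)|.
\]

Put $y=R/2$ and $\Pi(u)=y/(\pi(u^2+y^2))$. A planar Brownian motion started at $r+iy$ first hits $\R$ at a point with density $\Pi(\cdot-r)$. By conformal invariance \cite[Chapter V]{RY}, its image under $\Phi$ is a time change of a planar Brownian motion started at $\Phi(r+iy)$ and run until it leaves the strip. The two coordinates of the latter motion are independent. Lemma \ref{exit} thus gives
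\begin{equation}\label{conf}
\int_\R\Pi(u-r)\,|\Im\Phi(u)-\Im\Phi(r+iy)|\,du=\frac2\pi\,\psi\big(\Re\Phi(r+iy)\big).
\end{equation}
The harmonic function $\Im\Phi$ is bounded above height $y$, so $\Im\Phi(u+iR)=\int\Pi(u-r)\Im\Phi(r+iy)\,dr$. Consequently,
\[
\int_0^N|H_A(u)|\,du\le\pi\int_0^N\!\!\int_\R\Pi(u-r)\,|\Im\Phi(u)-\Im\Phi(r+iy)|\,dr\,du .
\]
The integrand is invariant under $(u,r)\mapsto(u+N,r+N)$. We may therefore integrate over $u\in\R$ and $r\in[0,N]$ instead. By \eqref{conf}, the right side equals $2\int_0^N\psi(\Re\Phi(r+iy))\,dr$. The average of $\Re\Phi(r+iy)$ over a period is $p$, and $\psi$ is concave. This proves \eqref{SW}.

\emph{Step 2.} Since $w_{t-s}=-w_{s-t}$, we may assume that $b$ is the list with at most $k$ distinct entries. For each entry $j$, let $A_j$ be the $N$-periodic extension of $\bigcup\{I_t:b_t=j\}$, and let $p_j$ be its density. These sets partition $\R$. Writing $a(u)=a_s$ for $u\in I_s$, we have
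\[
W_{N,N}(x,a,b)=\sum_j\int_0^N\tilde c(x,a(u),j)\ \pv\!\int_{A_j\cap[0,N]}K(v-u)\,dv\,du .
\]
Using $|\tilde c|\le\frac12$, \eqref{SW} and \eqref{Kint}, we obtain
\[
|W_{N,N}|\le\frac12\sum_j\int_0^N|H_{A_j}|\,du+\frac12\int_0^N\!\!\int_{\R\setminus[0,N]}|K(v-u)|\,dv\,du
\le N\sum_j\psi(p_j)+\frac{\pi R}2 .
\]
Finally, $\sum_j\psi(p_j)\le k\psi(1/k)=\beta_k$, by concavity and $\psi(0)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\mu$, and write $\overline v=\overline V(\tilde c,\mu)$ and $\underline v=\underline V(\tilde c,\mu)$. Let $M_{m,n}=-T(-W_{m,n},\mu)$ be the supremum of the expected reward $W_{m,n}$ over policies $\gamma^1_1,\dots,\gamma^1_m$ and $\gamma^2_1,\dots,\gamma^2_n$. We claim that for $2\le n\le N$,
\begin{equation}\label{steps}
M_{n-1,n}\ge M_{n-1,n-1}+Z_n\overline v,\qquad M_{n,n}\ge M_{n-1,n}-Z_n\underline v .
\end{equation}

For the first inequality, fix $n-1$ policies for each player. Appending $\gamma^2_n$ adds $Z_nJ(\tilde c,\mu,\sigma^1,\gamma^2_n)$ to the expected reward, where $\sigma^1$ gives weight $w_{n-s}/Z_n$ to $\gamma^1_s$ for $s<n$. The supremum of this term over $\gamma_n^2$ is at least $Z_n\overline v$.

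For the second, fix $n-1$ policies for Player 1 and $n$ for Player 2. Appending $\gamma^1_n$ adds $-Z_nJ(\tilde c,\mu,\gamma^1_n,\sigma^2)$, where $\sigma^2$ gives weight $w_{n-t}/Z_n$ to $\gamma^2_t$ for $t<n$. The supremum of this term over $\gamma^1_n$ is at least $-Z_n\underline v$. Taking suprema over the fixed policies proves \eqref{steps}.

Summing \eqref{steps} over $n$ gives
\begin{equation}\label{sandwich}
\frac1Z\sum_{n=2}^N(M_{n-1,n}-M_{n,n})\ \le\ \underline v\ \le\ \overline v\ \le\ \frac1Z\sum_{n=2}^N(M_{n-1,n}-M_{n-1,n-1}).
\end{equation}
Since $M_{1,1}=0$, the two outer expressions differ by $M_{N,N}/Z$. The summands in \eqref{teams} are optimized separately, so the average of the two outer expressions is $T(c_N^+,\mu)-T(c_N^-,\mu)-\frac12$. Thus \eqref{rep} holds with either $\underline V$ or $\overline V$ in place of $V$, for any measurable $e_N$ with $e_N(x)\ge\sup_{a,b}|W_{N,N}(x,a,b)|/Z$.

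Under B1, take $e_N=\min\{1,(\beta_kN+\pi R/2)/Z\}$. Lemma \ref{hilbert} and \eqref{Z} give (i).

Under B2, take $e_N(x)=\max_{a,b}|W_{N,N}(x,a,b)|/Z$. This function is measurable, as a supremum over a countable dense set of actions. Under B3 it is continuous, by compactness of the action spaces. Fix $x$ and $\eta>0$. By uniform continuity there is a finite subset of $\U^2$ such that every action can be replaced by one from this subset while changing $c(x,u^1,\cdot)$ by at most $\eta$, for all $u^1$. Making these replacements changes $W_{N,N}$ by at most $2Z\eta$. Lemma \ref{hilbert} and \eqref{Z} then give $\limsup_Ne_N(x)\le2\eta$. Hence $e_N\to0$ pointwise. The assertions about $c_N^\pm$ are immediate from \eqref{teams}.

In both cases $\overline V-\underline V\le\int e_N\,d\zeta_\mu\to0$, so the value exists.
\end{proof}

\section{Continuity Properties of Zero-Sum Games}

A real sequence $(v_m)$ has $n$ \emph{fluctuations of size $\epsilon$} if there are indices $i_1<j_1\le i_2<j_2\le\dots\le i_n<j_n$ with $|v_{j_l}-v_{i_l}|\ge\epsilon$ for every $l$. Upcrossings of an interval of length $\epsilon$ are a special case.

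\begin{theorem}\label{quant}
Let $c$ satisfy B1. The following bounds hold, with $o(1)$ terms that depend only on $k$.
\begin{itemize}
\item[(i)] If $d_T(\mu,\nu)\le\delta$, and in particular if $d_L(\mu,\nu)\le\delta$, then
\[
|V(c,\mu)-V(c,\nu)|\le\frac{\beta_k+o(1)}{\log(1/\delta)}\qquad(\delta\to0).
\]
\item[(ii)] Along any refining sequence $(\mu_m)$, the number of fluctuations of size $\epsilon$ of $V(c,\mu_m)$ is at most
\[
\exp\Big(\frac{\beta_k+o(1)}\epsilon\Big)\qquad(\epsilon\to0).
\]
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{main}, for all $\mu$, $\nu$ and $N$,
\begin{equation}\label{diff}
|V(c,\mu)-V(c,\nu)|\le e_N+|T(c_N^+,\mu)-T(c_N^+,\nu)|+|T(c_N^-,\mu)-T(c_N^-,\nu)| .
\end{equation}

(i) The costs $c_N^\pm$ take values in an interval of length $2N$. So the right side of \eqref{diff} is at most $e_N+4N\delta$. Take $N=\lfloor\delta^{-1}(\log(1/\delta))^{-2}\rfloor$.

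(ii) By \eqref{mono}, the sequences $T(c_N^\pm,\mu_m)$ are monotone, and they lie in $[-N,N]$. Summing \eqref{diff} over $n$ fluctuations gives $n\epsilon\le ne_N+4N$. Fix $\beta>\beta_k$ and $\alpha\in(\beta_k/\beta,1)$, and take $N=\lceil e^{\beta/\epsilon}\rceil$. For small $\epsilon$ we have $e_N\le\alpha\epsilon$, and hence $n\le4N/((1-\alpha)\epsilon)$. Thus $\epsilon\log n\le\beta+o(1)$, and $\beta>\beta_k$ was arbitrary.
\end{proof}

We next consider compact action spaces, together with weak and setwise convergence.

\begin{theorem}\label{qual}
\begin{itemize}
\item[(i)] Let $\mathcal C$ be the class of costs satisfying B2, or the class of costs satisfying B3. If $T(c,\mu_m)\to T(c,\mu)$ for all $c\in\mathcal C$, then $V(c,\mu_m)\to V(c,\mu)$ for all $c\in\mathcal C$.
\item[(ii)] Suppose $\delta_T(\mu,\mu_m)\to0$, as is the case when every $\mu_m$ is a garbling of $\mu$. Then $V(c,\mu_m)\to V(c,\mu)$ if $\mu_m\to\mu$ setwise and B2 holds, or if $\mu_m\to\mu$ weakly and B3 holds.
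\item[(iii)] Under B3, for fixed measurement spaces, $V(c,\cdot)$ is of Baire class one in the weak topology. If $\X,\Y^1,\Y^2$ are Polish, its restriction to any weakly closed family is therefore continuous at every point of a dense $G_\delta$ subset of that family.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Fix $c\in\mathcal C$. After an affine rescaling, $c_N^\pm$ belong to $\mathcal C$. So does $e_N$, regarded as a cost with one action per player, and its team value is $\int e_N\,d\zeta_\mu$. Hence \eqref{rep} gives
\[
\limsup_m|V(c,\mu_m)-V(c,\mu)|\le\int e_N\,d\zeta_\mu .
\]
The right side tends to zero as $N\to\infty$.

(ii) For every cost $c'$ with values in $[0,1]$, the deficiency hypothesis gives $\liminf_mT(c',\mu_m)\ge T(c',\mu)$. By (i), it remains to check upper semicontinuity of team values. We recall the argument of \cite{YL,HBY}, in a form that needs no convexity of the action spaces.

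For setwise convergence, $T(c',\cdot)$ is by definition an infimum of continuous functionals. For weak convergence, let $c'$ satisfy B3. Every policy is a pointwise limit of finite-valued policies, so these suffice to compute $T$. A finite-valued policy is a map into the vertices of a simplex. It is an $L^1(\mu)$-limit of continuous maps into that simplex, which we regard as randomized policies. The corresponding expected costs converge. Thus $T(c',\mu)$ is the infimum of the expected costs over all pairs of such continuous randomized policies. This family of policies does not depend on $\mu$, and each of its expected costs is weakly continuous in $\mu$.

(iii) By the preceding paragraph, $f_N=T(c_N^+,\cdot)-T(c_N^-,\cdot)$ is a difference of bounded upper semicontinuous functions. It is therefore of Baire class one. The function $r_N(\mu)=\frac12\int e_N\,d\zeta_\mu$ is continuous and tends to zero pointwise. By \eqref{rep}, for every real $\alpha$,
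\[
\{V>\alpha\}=\bigcup_N\{f_N-r_N>\alpha\},\qquad\{V<\alpha\}=\bigcup_N\{f_N+r_N<\alpha\}.
\]
Both sets are $F_\sigma$. The assertions follow from the theorems of Lebesgue--Hausdorff and Baire \cite[Section 24]{Kechris}.
\end{proof}

Part (ii) covers simultaneous quantization of both measurements with vanishing mesh. The quantizers need not be nested. It also covers vanishing independent additive noise on Euclidean measurements. In both cases $\mu$ may be singular with respect to every product measure.

\begin{remark}
The hypothesis in (ii) compares $\mu_m$ with the limit. A garbling relation among the terms alone is not enough. Let $x$ be uniform on $\{0,1\}$, let $\U^1=[0,1]$ and $c=(x-u^1)^2$, and give Player 2 one action and no information. The structures $\mu_m$ with $y^1=x/m$ are garblings of one another and have value $0$. Their weak limit has value $1/4$. In particular, the lower semicontinuity asserted for maximizer-garbling sequences in Section 3 of the arXiv version of \cite{HBY} requires an additional hypothesis. We do not use that assertion.
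\end{remark}

\section{Optimality of the Bounds}

\begin{theorem}\label{sharp}
For each $k\ge2$ there is a $\{0,1\}$-valued cost $c$, with $\X$ and $\U^1$ countable and $|\U^2|=k$, such that the following hold for every $\beta\in(0,\beta_k)$ and all sufficiently large $n$ and $N$.
\begin{itemize}
\item[(i)] There are finitely supported structures $\mu_1\preceq\nu_1\preceq\dots\preceq\mu_n\preceq\nu_n$ and a number $v$ with
\[
V(c,\mu_s)\le v,\qquad V(c,\nu_s)\ge v+\frac\beta{\log n}\qquad(1\le s\le n).
\]
\item[(ii)] There are finitely supported structures $\mu,\nu$ with $d_T(\mu,\nu)\le d_L(\mu,\nu)\le1/n$ and $V(c,\nu)-V(c,\mu)\ge\beta/\log n$.
\item[(iii)] For any costs $c^+,c^-$ with $|c^\pm|\le N$ and arbitrary action spaces,
\[
\sup_\mu\Big|V(c,\mu)-\big(T(c^+,\mu)-T(c^-,\mu)\big)\Big|\ge\frac\beta{2\log N}.
\]
\end{itemize}
The same three statements hold for every $\beta\in(0,1/2)$ for the game
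\begin{equation}\label{small}
\X=\U^1=\U^2=\{-1,1\},\qquad c(x,u^1,u^2)=\tfrac12+\tfrac14u^1(u^2-x).
\end{equation}
\end{theorem}

We first construct Gaussian vectors with a triangular cross-covariance.

\begin{lemma}\label{block}
For $D\ge2$ and $k\ge1$ there are jointly Gaussian vectors $P_1,\dots,P_D,F_1,\dots,F_D$, each standard normal in $\R^k$, such that
\[
E[F_iP_j^{\mathsf T}]=\rho(D)\,1_{\{i<j\}}\,\mathrm{Id},\qquad\text{where}\quad\rho(D)\sim\frac\pi{\log D}\quad(D\to\infty).
\]
\end{lemma}

\begin{proof}
Let $\alpha_l=4^{-l}\binom{2l}l$ be the coefficients of $(1-z)^{-1/2}$. Then $\sum_{l+l'=j}\alpha_l\alpha_{l'}=1$ for every $j\ge0$, and $\alpha_l^2\sim1/(\pi l)$. Put $\rho(D)=(\sum_{l=0}^{D-1}\alpha_l^2)^{-1}$. With independent standard normal vectors $(\xi_l)_{l\in\mathbb Z}$, define
\[
P_j=\sqrt{\rho(D)}\sum_{l=0}^{D-1}\alpha_l\,\xi_{j-l},\qquad F_i=\sqrt{\rho(D)}\sum_{l=0}^{D-1}\alpha_l\,\xi_{i+1+l}.
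\]
The terms contributing to $E[F_iP_j^{\mathsf T}]$ are those with $l+l'=j-i-1$. This gives the stated covariance.
\end{proof}

These vectors suffice for the game \eqref{small}. To reach the constant $\beta_k$, we use them as the increments of a martingale that ends at a vertex of the probability simplex. This reproduces the Brownian exit time from Lemma \ref{hilbert}.

\begin{lemma}\label{extremal}
Let $k\ge2$ and $0<\beta<\beta_k$. For all sufficiently large $n$ there are random elements $B_1,\dots,B_{n+1}$ of $\{1,\dots,k\}$ and random subsets $S_1,\dots,S_n$ of $\{1,\dots,k\}$ such that
\begin{align}
\Pr(b\in S_s\mid B_1,\dots,B_s)&=\frac12&&\text{for all $b$ and $s$},\label{past}\\
\Pr(B_t\in S_s)&\ge\frac12+\frac\beta{\log n}&&\text{for all $s<t$}.\label{future}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: a martingale in the simplex.} Let $\omega$ be a standard Brownian motion in $\R^k$. For $0\le u<1$, let $q_b(u,z)$ be the probability that the $b$th coordinate of $z+\omega(1-u)$ is the largest. Then $0<q_b<1$, $\sum_bq_b=1$ and $\partial q_b/\partial z_b>0$. For each $\eta\in(0,1)$, the function $q_b$ has bounded derivatives of every order on $[0,1-\eta]\times\R^k$, since it is a Gaussian convolution of an indicator.

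The continuous martingale $q_b(u,\omega(u))$ starts at $1/k$, stays in $(0,1)$ for $u<1$, and tends to $0$ or $1$ as $u\to1$. By the Dambis--Dubins--Schwarz theorem \cite[Chapter V]{RY}, its total quadratic variation has the law of $\tau_{1/k}$. With $\nabla$ denoting the gradient in $z$, Lemma \ref{exit} gives
\begin{equation}\label{qv}
\sum_bE\Big(\int_0^1|\nabla q_b(u,\omega(u))|^2du\Big)^{1/2}=\sqrt{2/\pi}\;\beta_k .
\end{equation}

Fix $\eta\in(0,1)$ and an integer $m\ge 1$, and let $h=(1-\eta)/m$. For $g=(g_1,\dots,g_m)\in(\R^k)^m$, put $z_r(g)=\sqrt h\,(g_1+\dots+g_r)$, with $z_0=0$, and
\[
\phi_{r,b}(g)=\sqrt h\,\nabla q_b\big((r-1)h,z_{r-1}(g)\big),\qquad
\Sigma_b(g)=\Big(\eta^2+\sum_{r=1}^m|\phi_{r,b}(g)|^2\Big)^{1/2}.
\]
Taking $g$ standard normal, define
\[
\lambda_r=\frac1{\sqrt{2\pi}}\sum_bE\,\frac{|\phi_{r,b}|^2}{\Sigma_b},\qquad\lambda=\sum_{r=1}^m\lambda_r .
\]
Below, $C$ denotes positive constants that depend only on $k$ and $\eta$. We have
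\begin{equation}\label{sizes}
|\phi_{r,b}|\le C\sqrt h,\qquad\eta\le\Sigma_b\le C,\qquad\lambda_r\ge h/C .
\end{equation}
The last bound holds because $u\mapsto E|\nabla q_b(u,\omega(u))|^2$ is continuous and positive on $[0,1-\eta]$.

Since $(\Sigma_b^2-\eta^2)/\Sigma_b\ge\Sigma_b-\eta$, we also have $\lambda\ge(2\pi)^{-1/2}\sum_b(E\Sigma_b-\eta)$. If $g$ is realized from the increments of $\omega$, then $\sum_r|\phi_{r,b}|^2$ is a Riemann sum for $\int_0^{1-\eta}|\nabla q_b(u,\omega(u))|^2du$. Fatou's lemma and \eqref{qv} yield
\begin{equation}\label{lambda}
\liminf_{\eta\to0}\ \liminf_{m\to\infty}\ \pi\lambda\ \ge\ \beta_k .
\end{equation}

\emph{Step 2: the random variables.} Choose integers $D_1,\dots,D_m\ge2$, and write $\rho_r=\rho(D_r)$. Order $\mathcal I=\prod_r\{1,\dots,D_r\}$ lexicographically. For each $r$ and each prefix $(t_1,\dots,t_{r-1})$, take an independent copy of the system in Lemma \ref{block} with $D=D_r$. For $t\in\mathcal I$, let $g_r(t)$ and $f_r(t)$ be the vectors $P_{t_r}$ and $F_{t_r}$ in the copy attached to $(t_1,\dots,t_{r-1})$. Let $G$ be a further independent standard normal variable, and define
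\[
Y_{s,b}=\eta G+\sum_{r=1}^m\phi_{r,b}(g(s))\cdot f_r(s),\qquad S_s=\{b:Y_{s,b}>0\}\qquad(s\in\mathcal I).
\]
Using fresh independent randomness for each $t$, let $B_t=b$ with probability $q_b(mh,z_m(g(t)))$.

Suppose $t\le s$. If $f_r(s)$ and $g_r(t)$ come from the same copy, then $t_r\le s_r$, and they are uncorrelated. Hence the standard normal vector $(G,f(s))$ is independent of $(g(t),B_t)_{t\le s}$. Conditionally on the latter variables, $Y_{s,b}$ is centered normal with variance $\Sigma_b(g(s))^2>0$. This proves \eqref{past}, with indices in $\mathcal I$.

\emph{Step 3: the bias for $s<t$.} Let $r$ be the first coordinate at which $s$ and $t$ differ, so that $s_r<t_r$. Put $z=z_{r-1}(g(s))=z_{r-1}(g(t))$. The vectors $g_{r+1}(t),\dots,g_m(t)$ come from copies used neither in $Y_{s,b}$ nor in $g_1(t),\dots,g_r(t)$. We integrate them out by the martingale property of $q_b$. Since $\sum_bq_b=1$, this gives
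\begin{equation}\label{bias}
\Pr(B_t\in S_s)-\frac12=\frac12\sum_bE\Big[q_b\big(rh,z+\sqrt h\,g_r(t)\big)\sgn Y_{s,b}\Big].
\end{equation}

Write $g_r(t)=\rho_rf_r(s)+g^\circ$. Then $E|g^\circ|^2\le k$, and $g^\circ$ is uncorrelated with $f_r(s)$. It follows that $(G,f(s))$ is independent of $(g(s),g^\circ)$. Therefore
\begin{equation}\label{cond}
E[\sgn Y_{s,b}\mid g(s),g^\circ]=0,\qquad
E[f_r(s)\sgn Y_{s,b}\mid g(s),g^\circ]=\sqrt{\frac2\pi}\,\frac{\phi_{r,b}(g(s))}{\Sigma_b(g(s))}.
\end{equation}
Put $z^\circ=z+\sqrt h\,g^\circ$, which is a function of $(g(s),g^\circ)$. The derivative bounds on $q_b$ give
\begin{gather*}
\Big|q_b\big(rh,z+\sqrt h\,g_r(t)\big)-q_b(rh,z^\circ)-\rho_r\sqrt h\,\nabla q_b(rh,z^\circ)\cdot f_r(s)\Big|\le C\rho_r^2h\,|f_r(s)|^2,\\
\big|\sqrt h\,\nabla q_b(rh,z^\circ)-\phi_{r,b}(g(s))\big|\le Ch\,(1+|g^\circ|).
\end{gather*}
Insert the first estimate into \eqref{bias}, apply \eqref{cond}, and then use the second estimate and \eqref{sizes}. The term $q_b(rh,z^\circ)$ contributes zero, and we obtain
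\begin{equation}\label{gain}
\Pr(B_t\in S_s)-\frac12\ \ge\ \rho_r\lambda_r-C\rho_rh^{3/2}-C\rho_r^2h\ \ge\ \rho_r\lambda_r\big(1-C_0\sqrt h-C_0\rho_r\big),
\end{equation}
where $C_0$ depends only on $k$ and $\eta$.

\emph{Step 4: choice of the parameters.} By \eqref{lambda}, we can choose $\eta$ and then $m$ so that $\pi\lambda(1-C_0\sqrt h)>\beta$. Keep these fixed, and take $D_r=\lceil(n+1)^{\lambda_r/\lambda}\rceil$. Then $|\mathcal I|\ge n+1$. As $n\to\infty$, we have $\rho_r\to0$ and $\rho_r\lambda_r\sim\pi\lambda/\log n$ for each of the finitely many $r$. So the right side of \eqref{gain} is at least $\beta/\log n$ for all $r$, once $n$ is large. Retain the first $n+1$ elements of $\mathcal I$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(i) Let $\X$ be the set of finite sequences $x=((\theta_1,S_1),\dots,(\theta_n,S_n))$, of any length $n$, with $\theta_s\in\{1,2,3,4\}$ and $S_s\subset\{1,\dots,k\}$. Let $\U^1=\{1,2,\dots\}\times\{1,2,3,4\}$ and $\U^2=\{1,\dots,k\}$. Define
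\[
c(x,(j,\theta),b)=\begin{cases}1_{\{b\in S_j\}},&j\le n\text{ and }\theta=\theta_j,\\1,&\text{otherwise.}\end{cases}
\]
Thus $\theta_j$ is a password that Player 1 needs in order to use the set $S_j$.

Given a large $n$, take $(B_t)$ and $(S_s)$ from Lemma \ref{extremal}. Let the passwords be uniform, independent of each other and of these variables. Under $\mu_s$, the measurements are
\[
y^1=(\theta_1,\dots,\theta_s),\qquad y^2=(B_1,\dots,B_s).
\]
Under $\nu_s$, Player 2 also observes $B_{s+1}$. These structures are finitely supported and form a refining sequence.

Under $\mu_s$, the action $(s,\theta_s)$ has expected cost $\frac12$ against every policy of Player 2, by \eqref{past}. Hence $V(c,\mu_s)\le\frac12$.

Under $\nu_s$, let Player 2 play $B_{s+1}$, and condition on $y^1$. An action $(j,\theta_j)$ with $j\le s$ has expected cost at least $\frac12+\beta/\log n$, by \eqref{future}. Every other action uses a wrong password, an invalid index, or a guess of an unobserved password. It therefore has expected cost at least $\frac34$. This proves (i) with $v=\frac12$, for large $n$.

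For the game \eqref{small}, apply Lemma \ref{block} in dimension one with $D=n+1$, and set $x=\sgn P_{n+1}$. Under $\mu_s$, Player 1 observes the signs of $F_1,\dots,F_s$, and Player 2 observes the signs of $P_1,\dots,P_s$. Under $\nu_s$, Player 2 also observes the sign of $P_{s+1}$.

Under $\mu_s$, the action $u^1=\sgn F_s$ has mean zero and is independent of $y^2$. Moreover, $E[u^1x]=\frac2\pi\arcsin\rho(n+1)$. Hence
\[
V(c,\mu_s)\le\frac12-\frac{\arcsin\rho(n+1)}{2\pi}=\frac12-\frac{1+o(1)}{2\log n}.
\]
Under $\nu_s$, let Player 2 play $u^2=\sgn P_{s+1}$. The Gaussian vectors $(F_1,\dots,F_s,P_{s+1})$ and $(F_1,\dots,F_s,P_{n+1})$ have the same law. So $E[u^1(u^2-x)]=0$ for every policy of Player 1, and $V(c,\nu_s)\ge\frac12$. This proves (i) for \eqref{small}.

The remaining arguments apply to both games.

(ii) Draw $s$ uniformly from $\{1,\dots,n\}$ and announce it to both players. Let $\mu$ be the structure that then uses $\mu_s$, and let $\nu$ be the one that uses $\nu_s$. The policies above give $V(c,\mu)\le v$ and $V(c,\nu)\ge v+\beta/\log n$. Clearly $\mu\preceq\nu$.

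Conversely, under $\mu$, when $s\ge2$ the players can garble $\mu_s$ into $\nu_{s-1}$ and replace the announcement by $s-1$. When $s=1$, they output fixed measurements. The resulting law agrees with $\nu$ except for a part of mass $1/n$. Hence $d_L(\mu,\nu)\le1/n$.

(iii) Let $\Delta$ be the supremum in the statement. Apply (i) with an admissible constant $\beta'>\beta$. By \eqref{mono} for $c^+$,
\[
\frac{\beta'}{\log n}\le V(c,\nu_s)-V(c,\mu_s)\le2\Delta+T(c^-,\mu_s)-T(c^-,\nu_s).
\]
By \eqref{mono} for $c^-$, the last differences sum to at most $2N$. Thus $\beta'/\log n\le2\Delta+2N/n$. Taking $n=\lceil N(\log N)^2\rceil$ gives $2\Delta\ge(\beta'-o(1))/\log N$.
\end{proof}

\begin{remark}
Statement (iii) remains true if the team values are replaced by arbitrary weakly upper semicontinuous functions $f^\pm$ with $|f^\pm|\le N$, defined on the structures with $\Y^1=\Y^2=\R^{\mathbb N}$. To see this, pad the measurements above with zeros. Each step of the refining sequence adds one coordinate. Multiplying that coordinate by $t>0$ does not change the value, while letting $t\to0$ recovers the preceding structure weakly. We can therefore choose these multipliers one after another so that $f^\pm$ increase by at most $1/(2n)$ at each step. The proof of (iii) then applies with $2N+1$ in place of $2N$. In particular, the value of the game \eqref{small} is a uniform limit of differences of bounded upper semicontinuous functions, but is not itself such a difference.
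\end{remark}

\section{Stochastic Teams and General Games}

The implication from teams to zero-sum games cannot be reversed. The following example uses the correlation of Popescu and Rohrlich \cite{PR}. Its two properties are known; compare \cite{LRS10} and \cite[Proposition 5]{GPR}.

\begin{example}
Let $x=(x_1,x_2)$ consist of two independent fair bits. Under $\mu$, Player $i$ observes $x_i$. Under $\nu$, Player $i$ also observes $r_i$, where $r_1$ is an independent fair bit and $r_2=r_1\oplus x_1x_2$. Each $r_i$ is independent of $x$. Against a policy that ignores the extra bit, the opponent's extra bit is therefore only a private coin. Hence $V(c,\mu)=V(c,\nu)$ for every cost satisfying B1 or B2. However, the team cost $1_{\{u^1\oplus u^2\ne x_1x_2\}}$, with binary actions, has value $1/4$ under $\mu$ and value $0$ under $\nu$.
\end{example}

Neither part of Theorem \ref{quant} has an analogue for non-zero-sum games, even with finite spaces and unique equilibria. The next example is in the spirit of the one in \cite[Section 5]{HBY}.

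\begin{example}
Let $\Pr(\xi=j)=2^{-j-1}$ for $j\ge1$, and $\Pr(\xi=\infty)=1/2$. The state $x\in\{0,1\}$ is the parity of $\xi$ when $\xi$ is finite, and a fair bit otherwise. Player 1 chooses $u^1\in\{0,1\}$ and pays $1_{\{u^1\ne x\}}$. Player 2 has one action, has no information, and pays $u^1$. Under $\mu_m$, Player 1 observes $\min\{\xi,m\}$. This is a refining sequence, and $d_L(\mu_m,\mu_{m+1})\le\Pr(\xi=m)\to0$.

Given $\xi\ge m$, the state is strictly more likely to equal the parity of $m$. So the equilibrium is unique. Player 2's equilibrium cost is at least $5/6$ for odd $m$ and at most $1/3$ for even $m$. It therefore has infinitely many fluctuations of size $1/2$.
\end{example}

\section{Conclusion}

For costs in $[0,1]$, the three classes of problems are separated by the largest possible number of fluctuations of size $\epsilon$ along a refining sequence. For teams this number is at most $1/\epsilon$. For zero-sum games in which one player has at most $k$ actions it is $\exp((\beta_k+o(1))/\epsilon)$. For general games it can be infinite. The zero-sum bound, and the matching modulus of continuity in the Le Cam distance, both come from an explicit approximation of the value by a difference of two team values.

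The constant $\beta_k$ is optimal when only one action space is restricted. When both players have at most $k$ actions, our results give the orders in $\epsilon$, $\delta$ and $N$, and place the best constant between $1/2$ and $\beta_k$. We have not determined its value in that case.

\end{document}
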